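# The Price of Not Knowing the Best User in Heterogeneous Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ items are ranked from the noisy comparisons of $M$ users of unknown accuracy, the natural benchmark is an oracle that is told which user is best. We ask how many extra queries are unavoidable if the ranking must be both correct and on time with probability $1-\delta$. For small $\delta$ and large $M$, we determine this additive gap with its sharp constant. If the best user is correct with probability $\frac12+\Delta$ and $\Delta$ is small, the gap is asymptotically $(\sqrt{MN}+M)\log(1/\delta)/(2\Delta^2)$, and the total sample complexity is $(\sqrt N+2\sqrt M)^2\log(1/\delta)/(8\Delta^2)$. We give the formula for every $\Delta\in(0,\frac12)$, together with one algorithm that attains it without knowing $\Delta$.

## 1 Introduction

Comparisons collected from a crowd vary in quality, so a ranking algorithm has to learn whom to ask while it learns the ranking. Wu et al. (2021) proposed to measure the cost of this by a *gap*: the number of queries an algorithm makes, minus the number needed when the best user is known. They combined insertion ranking with user elimination. Their high-probability bound is a constant multiple of the oracle's complexity, plus terms of order $\sqrt{MN}$ and $M^2$ up to logarithmic and accuracy-dependent factors.

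This leaves open how large the gap has to be. A constant multiple of the oracle's complexity already hides a term linear in $N$, and we know of no published lower bound on the gap. Even a factor $1+o(1)$ is too coarse, because the gap turns out to be of lower order than the total when $M=o(N)$.

In this paper we find the smallest gap compatible with a high-probability guarantee, in the high-confidence regime. It comes from runs in which every user looks somewhat worse than the best user really is. On such a run, the algorithm cannot stop until each of the $N-1$ adjacent pairs has been verified at the poorer accuracy. Nor can it write the run off as an accident of probability $\delta$ until each of the $M$ users has been examined. These two constraints determine the answer.

**Our contributions** are the following.

- We prove a lower bound, valid for all $N$, $M$ and $\delta$, in terms of an explicit function $\Phi(N,M)$.
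- We give an algorithm that matches it whenever $\log(1/\delta)\gg\log^2(N+M)$, up to a factor $1+o(1)$ and the replacement of $N$ by $N+O(\sqrt N)$.
- We deduce the gap as $\delta\to0$ up to a factor $1+O(M^{-1/2})$, uniformly in $N$. We also show that at high confidence the oracle's leading constant is attainable exactly when $M=o(N)$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes the algorithm, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

**Notation.** Logarithms are natural and $a\wedge b=\min\{a,b\}$. We write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws. It is jointly convex, and $\mathrm{kl}(x,y)\ge2(x-y)^2$ by Pinsker's inequality. We put $\operatorname{logit}a=\log\frac a{1-a}$ and
$$D(a)=\mathrm{kl}(a,1-a)=(2a-1)\operatorname{logit}a .$$

## 2 Related Work

**Active ranking.** Feige et al. (1994) found the order of the complexity of noisy sorting, and Ren et al. (2019) treated unknown noise levels. For one source of known accuracy and error probability $o(1)$, Gu and Xu (2023) found the sharp constant. Following Wu et al. (2021), Jin et al. (2025) studied several sources whose accuracy may depend on the pair. Their model is more general than ours, but their bounds do not track constant factors and so do not determine the gap.

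Our sorting routine is related to sorting against $f$ lies, for which $O(N\log N+fN)$ comparisons suffice (Bagchi, 1992). It uses the backtracking search of Feige et al., the division into pivots and buckets of Gu and Xu, and the idea of Hoffmann et al. (2010) of verifying small groups so that one lie spoils little work.

**Best arm identification.** Our user index is a KL upper confidence bound, and our lower bound uses a change of measure. Both ideas go back to Lai and Robbins (1985); see also Garivier and Cappé (2011). Our test statistic is a generalized likelihood ratio, as in Chernoff (1959) and Garivier and Kaufmann (2016). The sharp constants in those two works describe the expected stopping time. We study its $(1-\delta)$-quantile, which is the quantity bounded by Ren et al. and Wu et al. Balagopalan et al. (2025) compare these criteria and bound the tail of the stopping time up to logarithmic factors.

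## 3 Preliminaries and Problem Setup

### 3.1 Ranking With Heterogeneous Users

There are $N\ge2$ items with an unknown true ranking, and $M\ge1$ users. A query asks one user to compare two items. User $u$ answers correctly with an unknown probability $\frac12+\Delta_u$, where $\Delta_u\in(0,\frac12]$. All answers are independent, including answers to repeated queries.

Let $\delta\in(0,\frac13)$. An algorithm is *$\delta$-correct* if, on every instance, it stops and returns the true ranking with probability at least $1-\delta$. From Ren et al. (2019, Theorem 12) we use only the following fact: for a single user of unknown accuracy and any $\delta'<1/12$, their Iterative-Insertion-Ranking (IIR) algorithm with parameter $\delta'$ is $\delta'$-correct.

Throughout, we fix $\Delta\in(0,\frac12)$ and set
$$p=\tfrac12+\Delta,\qquad \gamma=\frac1{p(1-p)}\ge4 .$$

**Definition 3.1.** The sample complexity $\mathcal C(N,M)$ is the least integer $T$ for which some $\delta$-correct algorithm has the following property: on every instance with $\max_u\Delta_u=\Delta$, it returns the true ranking within $T$ queries with probability at least $1-\delta$.

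### 3.2 The Gap to the Oracle

If the algorithm is told a best user $u^*$, the corresponding complexity is $\mathcal C(N,1)$. Indeed, it may ignore the other users, and conversely a single user can play the role of $M$ identical ones. We therefore define
$$\mathrm{GAP}(N,M)=\mathcal C(N,M)-\mathcal C(N,1)$$
and ask:

> How large is the gap between the best algorithm that knows the best user and the best algorithm that does not?

The answer involves the following function of $n,m>0$:
$$\Phi(n,m)=\max_{1/2<a<p}\ \min\Big\{\frac n{D(a)},\ \frac m{\mathrm{kl}(a,p)}\Big\}.\tag{1}$$
The first ratio decreases in $a$ and the second increases. The maximum is attained at the unique $a$ where they are equal.

## 4 Batched Sorting With Optimistic User Selection

The algorithm has three layers.

1. **Robust-Sort** is a deterministic sorting routine that submits *batches* of pairs. A batch is *faulty* if any of its pairs is answered wrongly. The routine tolerates $f$ faulty batches.
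2. **Compare-Batch** answers a batch by querying users. Each pair is weighed with the help of the same user's answers on the other pairs, so no accuracy has to be estimated beforehand.
3. An **optimistic index** chooses the user. No user is ever discarded.

The first layer is described in Appendix A, where we prove the following.

**Lemma 4.1.** There is an absolute constant $c_0$ such that the following holds. For integers $f\ge1$ and $1\le k\le\lceil\sqrt N\rceil$, put
$$J=\big\lceil c_0\big((k+N/k)f+N\log N+Nk^2\big)\big\rceil .$$
If at most $f$ batches are faulty, Robust-Sort$(f,k)$ returns the true ranking. It submits at most $J$ batches, each of at most $2k$ pairs, and at most $Nf+J$ pairs in total.

With $L=\log(4/\delta)$, our parameters are
$$f=\lceil\sqrt L\rceil,\qquad k=\lceil\sqrt N\rceil\wedge\lceil L^{1/8}\rceil,\qquad b=\lceil L^{1/4}\rceil,$$
$$\beta=\frac{\log(b+1)}b,\qquad B=\frac Lb,\qquad \ell=\frac{\sqrt L+\log J}b .$$

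A *block* consists of $b$ queries of one pair to one user. Let $a_i\in[\frac12,1]$ be the fraction of answers in block $i$ that agree with the majority of that block. If user $u$ has answered $t_u$ blocks so far, over all batches, its index is
$$U_u=\sup\Big\{y\in[\tfrac12,1):\ \sum_{\text{blocks }i\text{ of }u}\mathrm{kl}(a_i\wedge y,\,y)\le B+\beta t_u\Big\}.\tag{2}$$
The index uses only a user's self-consistency, so it needs no inferred ground truth.

**Algorithm 1. Main procedure.**

1. Run Robust-Sort$(f,k)$, answering each batch with Compare-Batch, and return its output.
2. Abandon this run if it requests more than $J$ batches, or if the next sweep (see below) would bring the total number of blocks above $(N+M)L$. In that case, return the output of IIR run with user 1 and parameter $\delta/4$.

**Algorithm 2. Subroutine: Compare-Batch.** Both orientations of every pair start with evidence $0$. Repeat the following *sweep* until all pairs are resolved.

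1. Choose a user with the largest index. Obtain from this user one block for each unresolved pair.
2. For each such pair $j$ and each of its two orientations, let $w$ be the fraction of answers in block $j$ that contradict the orientation. Add to the evidence for that orientation the amount
$$\min_{y\in[1/2,1]}\Big\{\mathrm{kl}(w,y)+\sum_{i\ne j}\mathrm{kl}(a_i,y)\Big\},\tag{3}$$
where $i$ ranges over the other blocks of this sweep.
3. Let $t$ be the number of blocks used so far in this call. Resolve every pair that has an orientation with evidence above $\ell+\beta t$, in favor of such an orientation.

## 5 Theoretical Analysis

### 5.1 Lower and Upper Bounds on the Sample Complexity

**Theorem 5.1.** Let $\lambda=\log(2(N+M))$. For all $N$, $M$ and $\delta$,
$$\mathcal C(N,M)\ \ge\ \Phi(N-1,M)\Big(\log\frac1\delta-\frac\gamma2\sqrt{\lambda\log\frac1\delta}-\lambda\Big).$$

The proof is in Appendix B.1.

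**Theorem 5.2.** Algorithm 1 is $\delta$-correct. Moreover, let $\delta\to0$, with $N$ and $M$ allowed to vary subject to $\log N=o(\sqrt{\log(1/\delta)})$. On every instance with $\max_u\Delta_u=\Delta$, with probability at least $1-\delta$, the algorithm returns the true ranking within
$$(1+o(1))\ \Phi\big(N+c\gamma^2\sqrt N,\ M\big)\log\frac1\delta$$
queries. Here $c$ is an absolute constant, and the $o(1)$ is uniform over these instances.

The proof is in Appendices B.2 and B.3. It shows that the sorting layers enforce the first constraint in (1) and the index enforces the second, both at the same value of $a$.

### 5.2 Comparison With the Oracle

The next lemma makes $\Phi$ explicit and shows that the shift in its first argument is harmless.

**Lemma 5.3.** Let $F(n,m)=\sqrt{D(p)\,\Phi(n,m)}$. For $n'\ge n>0$ and $m>0$,
$$\sqrt n+\frac4{\sqrt\gamma}\sqrt m\ \le\ F(n,m)\ \le\ \sqrt n+\frac\gamma2\sqrt m,$$
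$$0\le F(n',m)-F(n,m)\le\frac{\sqrt\gamma}2\big(\sqrt{n'}-\sqrt n\big).$$

**Theorem 5.4.**

(a) If $N+M\to\infty$ and $\log(N+M)=o(\sqrt{\log(1/\delta)})$, then
$$\mathcal C(N,M)=(1+o(1))\,\Phi(N,M)\log(1/\delta).$$

(b) Fix any $N$ and $M$. Every limit point of $\mathrm{GAP}(N,M)/\log(1/\delta)$ as $\delta\to0$ equals
$$\big(1+O(M^{-1/2})\big)\Big(\Phi(N,M)-\frac N{D(p)}\Big),$$
where the implied constant depends only on an upper bound for $\gamma$.

Both statements are proved in Appendix B.4.

By Lemma 5.3, the difference in (b) is $\Theta\big((\sqrt{MN}+M)/\Delta^2\big)$ as long as $\Delta$ is bounded away from $\frac12$. As $\Delta\to0$ we have $\gamma\to4$ and $D(p)\sim8\Delta^2$, so the two bounds on $F$ meet. Uniformly in $N$ and $M$,
$$\Phi(N,M)\sim\frac{(\sqrt N+2\sqrt M)^2}{8\Delta^2},\qquad \Phi(N,M)-\frac N{D(p)}\sim\frac{\sqrt{MN}+M}{2\Delta^2}.$$

**Remark 5.5.** In this regime, a term of order $\sqrt{MN}$, as in the bound of Wu et al., is unavoidable for every algorithm. Their $M^2$ term can be reduced to order $M$ and no further.

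**Remark 5.6.** Let $N\to\infty$ in part (a). Then $\mathcal C(N,M)/\mathcal C(N,1)\to1$ if and only if $M=o(N)$. For small $\Delta$ the ratio is about $(1+2\sqrt{M/N})^2$. One user per hundred items thus costs about $44\%$ more than the oracle, and one user per item costs nine times as much as the oracle.

**Remark 5.7.** The gap is the price of being on time with high probability. Suppose that $\delta$-correctness is kept, but the deadline in Definition 3.1 need only be met with probability $1-\delta^\theta$, for a fixed $\theta\in(0,1]$. Replace $B$ by $\log(4/\delta^\theta)/b$ in (2). The same proofs then give the asymptotic lower and upper bounds with $\theta M$ in place of $M$.

## 6 Conclusions

At high confidence, the sample complexity of heterogeneous rank aggregation is governed by the one-dimensional problem (1). For large $M$, the gap to the oracle has order $(\sqrt{MN}+M)\Delta^{-2}\log(1/\delta)$, with an explicit constant.

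The results are worst-case over crowds with a given best accuracy, and the upper bound is asymptotic in $\delta$. For bounded $M$ they give only an upper bound on the gap. The sharp gap for constant $\delta$ remains open. There, the cost of locating the items is comparable to the cost of verifying their order (Gu and Xu, 2023).

## Appendix A. Details of the Sorting Routine

Lists are written in increasing order. Outside Phase 2 below, every comparison is submitted as a batch of one pair.

**Search$(v,S,r)$.** This is the walk of Feige et al. (1994). Build a balanced binary tree of intervals whose leaves are the slots of the list $S$, that is, the positions where $v$ could be inserted. Its depth is at most $d=\lceil\log_2N\rceil$. Below each leaf, attach an infinite path of copies of that leaf.

Start at the root. In each step, compare $v$ with the finite endpoints of the current interval. If the answers place $v$ outside it, move to the parent. Otherwise move to a child, chosen by a third comparison if there are two. After $d+2r$ steps, return the current slot, or an arbitrary slot if the walk is above the leaves.

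**Lemma A.1.** Search makes at most $3(d+2r)$ comparisons. If $S$ is sorted and at most $r$ answers are wrong, it returns the correct slot.

*Proof.* The nodes whose intervals contain $v$ form a ray from the root. Define the height of a node as the depth of its closest ancestor on the ray (possibly itself), minus its distance to that ancestor. An error-free step raises the height by one, and any step lowers it by at most one. The final height is therefore at least $d$, so the walk ends at or below the correct leaf. ∎

**Algorithm 3. Subroutine: Robust-Sort$(f,k)$.** Put $r=\lfloor f/k\rfloor$.

*Phase 1: form buckets.* Maintain a list $A$ of pivots, initially empty, with one bucket for each slot of $A$. Place each item $v$ in turn in the bucket given by Search$(v,A,r)$. When a bucket reaches $2k$ items, *split* it as follows.

1. Sort the bucket by insertion, using Search$(\cdot,\cdot,r)$, and remove its $k$-th item $w$.
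2. If Search$(w,A,f)$ is not the slot of this bucket, set $w$ aside as a *stray*.
3. Otherwise add $w$ to $A$. Assign each remaining item $v$ of the bucket to one of the two new slots by Search$(v,(w),r)$.

*Phase 2: sort buckets.* For each bucket $P$ with at least two items, start from an arbitrary tournament on $P$ and repeat the following.

1. Take a directed Hamiltonian path, which every tournament has, and submit its edges as one batch.
2. If all answers agree with the path, give this ordering of $P$ a vote. Otherwise reverse exactly one contradicted edge.
3. Once an ordering has $f+1$ votes, accept it and stop.

*Phase 3: merge.* The *groups* are the buckets, the individual pivots and the individual strays. Merge them one at a time into a list $S$, initially empty. To merge a group $P$, repeat the following until it is exhausted.

1. Locate the first remaining item of $P$ by Search$(\cdot,S,f)$. Let $w$ be the upper endpoint of its slot.
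2. Use Search$(w,P,f)$ to find the remaining items of $P$ below $w$, and move them into that slot. If $w=+\infty$, move all of them.

*Proof of Lemma 4.1.* By Lemma A.1, a search with parameter $f$ in a sorted list is always correct. Hence $A$ stays sorted.

*Phase 1.* Call a search with parameter $r$ *corrupt* if it receives more than $r$ wrong answers. Since $r+1>f/k$, fewer than $k$ searches are corrupt. An item can first enter a wrong bucket only through a corrupt search for that item. So fewer than $k$ items are ever misplaced, and every stray is among them.

Fewer than $2k$ splits contain a corrupt search or produce a stray. Every other split produces buckets of sizes $k-1$ and $k$, and so lowers $\sum_P(|P|-k)_+$ by $k$. No split raises this sum, and placing a new item raises it by at most one. The number of splits is therefore $\sigma\le N/k+2k$.

Phase 1 thus makes at most $N+4k\sigma=O(N)$ searches with parameter $r$, and $\sigma$ searches with parameter $f$. These use $O((k+N/k)f+N\log N)$ comparisons.

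*Phase 2.* A wrong ordering receives votes only from faulty batches, so the accepted ordering is correct. Suppose that $f_P$ batches for bucket $P$ are faulty. Each of them creates at most one wrongly directed edge. Every other batch either votes for the true ordering or corrects an edge. Hence $P$ needs at most $f+1+2f_P+|P|^2/2$ batches.

There are at most $\sigma+1$ buckets, each with fewer than $2k$ items, and $\sum_Pf_P\le f$. So Phase 2 submits at most $(\sigma+1)(f+1)+2f+kN$ batches and at most $N(f+1)+4kf+2k^2N$ pairs.

*Phase 3.* All searches are correct, so the output is correct. Define a *run* as a maximal set of items that are consecutive in the true ranking and belong to one group. Mark the pivots, the strays and the misplaced items, at most $\sigma+k$ items in all. Unmarked items with no marked item between them lie in the same bucket. So there are at most $2(\sigma+k)+1$ runs.

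In each merge step the endpoint $w$ is not in the current group, so the step moves at least one entire run. Phase 3 therefore makes $O(k+N/k)$ searches with parameter $f$. Adding the three phases proves the lemma. ∎

## Appendix B. Proofs of the Main Results

We use three elementary bounds for $a\in(\frac12,p]$:
$$2\operatorname{logit}a\le\frac{2a-1}{a(1-a)}\le\gamma(2a-1),\qquad 2\le \frac{D(a)}{(2a-1)^2}\le\frac\gamma2,\qquad (\sqrt D)'(a)\le\frac\gamma{\sqrt2}.\tag{4}$$
The first follows from $\log s\le(s-1/s)/2$ for $s\ge1$. The second follows from the first and Pinsker's inequality. The third follows from the second and from $D'(a)=2\operatorname{logit}a+\frac{2a-1}{a(1-a)}\le2\gamma(2a-1)$.

### B.1 Proof of Theorem 5.1

Put $y=\frac\gamma2\sqrt{\lambda\log(1/\delta)}$ and $x=\log(1/\delta)-y-\lambda$. We may assume $x>0$. Suppose that an algorithm satisfies Definition 3.1 with $T\le x\,\Phi(N-1,M)$. For the maximizer $a$ in the definition of $\Phi(N-1,M)$,
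$$\frac T{N-1}\le\frac x{D(a)},\qquad\frac TM\le\frac x{\mathrm{kl}(a,p)}.\tag{5}$$

Truncate the algorithm after $T$ queries. Let $\mathbb P_0$ be the law of the run under a fixed base ranking when every user is correct with probability $a$. We compare it with $N-1+M$ alternatives of two kinds:

- one adjacent pair of the base ranking is swapped;
- one user's probability of being correct is raised to $p$.

An alternative $\mathbb P'$ affects only the queries of that pair, or only the queries to that user. It changes their probability of agreeing with the base ranking from $a$ to some $a'\in\{1-a,p\}$. Let $n$ be the number of affected queries, and let $d=\mathrm{kl}(a,a')$.

Under $\mathbb P_0$, the log-likelihood ratio $\log(d\mathbb P_0/d\mathbb P')$ is the sum of the first $n$ terms of an i.i.d. sequence with mean $d$. The terms lie in an interval of length $R=|\operatorname{logit}a-\operatorname{logit}a'|\le\gamma|a-a'|$, so $R^2\le\gamma^2d/2$. By Hoeffding's maximal inequality,
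$$\mathbb P_0\Big(n\le \frac xd,\ \log\frac{d\mathbb P_0}{d\mathbb P'}>x+y\Big)\le\exp\Big(-\frac{2y^2d}{xR^2}\Big)\le\exp\Big(-\frac{4y^2}{\gamma^2x}\Big)\le e^{-\lambda}.$$
Consequently, every event $A$ with $\mathbb P'(A)\le\delta$ satisfies
$$\mathbb P_0(A,\ n\le x/d)\le\delta e^{x+y}+e^{-\lambda}=2e^{-\lambda}=\frac1{N+M}.\tag{6}$$

Let $E$ be the event that the algorithm returns the base ranking within $T$ queries. Under a swap, $\mathbb P'(E)\le\delta$ by $\delta$-correctness. Under a raised user, $\mathbb P'(E^c)\le\delta$ by Definition 3.1.

By (5) and the pigeonhole principle, on every run the inequality $n\le x/d$ holds for some adjacent pair and also for some user. Summing (6) gives $\mathbb P_0(E)\le\frac{N-1}{N+M}$ and $\mathbb P_0(E^c)\le\frac M{N+M}$. These add to less than one, a contradiction. ∎

### B.2 Analysis of Compare-Batch

For block $i$, let $x_i$ be the fraction of correct answers, and let $\pi_i$ be its user's probability of being correct. Then $a_i=\max\{x_i,1-x_i\}$. Put
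$$z_i=\mathrm{kl}(x_i,\pi_i),\qquad\varepsilon_i=|x_i-\pi_i| .$$
We have $2\varepsilon_i^2\le z_i$. Since $\pi_i\ge\frac12$, we also have $\mathrm{kl}(a_i,\pi_i)\le z_i$ and $|a_i-\pi_i|\le\varepsilon_i$.

**Lemma B.1.** Start at any stopping time, and select blocks by a rule that decides on each block before it is drawn. For $s>0$, the conditional probability that $\sum(z_i-\beta)$ over the selected blocks ever exceeds $s$ is at most $e^{-bs}$.

*Proof.* Conditionally on the past,
$$\mathbb E\,e^{bz_i}\le\sum_{j=0}^b\binom bj\Big(\frac jb\Big)^j\Big(1-\frac jb\Big)^{b-j}\le b+1=e^{b\beta}.$$
So $\exp\big(b\sum(z_i-\beta)\big)$ is a nonnegative supermartingale, and Ville's maximal inequality applies. ∎

**Lemma B.2.** On every instance, with probability at least $1-\delta/4$, at most $f$ calls of Compare-Batch are faulty.

*Proof.* For a wrong orientation of pair $j$, we have $w=x_j$ in (3). Taking $y=\pi_j$ shows that its evidence grows by at most the sum of $z_i$ over the sweep. A faulty call therefore has $\sum(z_i-\beta)>\ell$ at some time, where the sum is over the blocks of that call.

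By Lemma B.1, this has conditional probability at most $e^{-b\ell}=e^{-\sqrt L}/J$. There are at most $J$ calls. A union bound over sets of $f+1$ calls bounds the failure probability by $e^{-\sqrt L(f+1)}\le e^{-L}=\delta/4$. ∎

The next lemma is deterministic. What matters is that the coefficient of $m\ell'$ is exactly one.

**Lemma B.3.** Suppose $\max_u\Delta_u=\Delta$ and $\ell\ge\frac14$. Consider a call on $m$ pairs after any number of complete sweeps. Suppose it has used $t$ blocks, and put $Z=\sum_iz_i$ and $\ell'=\ell+\beta t$. Then
$$\sum_iD(\pi_i)\le m(\ell'+D(p))+4\gamma\sqrt{m\ell'Z}+3\gamma\sqrt m\,Z+\gamma^2(2\ell'+Z).$$

*Proof.* We first treat one sweep $s$ with $n$ pairs. Let its user be correct with probability $\pi=\frac12+\Delta_s$. Put $G=2\gamma\Delta_s$, and let $Z_s$ be the sum of $z_i$ over the sweep. Let $g_j\ge0$ be the evidence added to the true orientation of pair $j$. We claim that
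$$\sum_j\big(D(\pi)-g_j\big)_+\le G\sqrt{2nZ_s}+G^2/4.\tag{7}$$

For $n=1$ this holds because $D(\pi)\le2\gamma\Delta_s^2\le G^2/4$.

Now let $n\ge2$. At the point $(1-\pi,\pi)$, the partial derivatives of $\mathrm{kl}$ are $-2\operatorname{logit}\pi$ and $\frac{2\pi-1}{\pi(1-\pi)}$. By (4), both are at most $G$ in absolute value. Convexity gives, for every $y$,
$$\mathrm{kl}(1-x_j,y)\ge D(\pi)-G\varepsilon_j-G|y-\pi| .$$
Put $v_i=|a_i-y|$. Then $|y-\pi|\le\frac1{n-1}\sum_{i\ne j}(v_i+\varepsilon_i)$ and $\mathrm{kl}(a_i,y)\ge2v_i^2$. Since $2v^2-\frac{Gv}{n-1}\ge-\frac{G^2}{8(n-1)^2}$ for all $v$, we obtain
$$g_j\ge D(\pi)-G\varepsilon_j-\frac G{n-1}\sum_{i\ne j}\varepsilon_i-\frac{G^2}{8(n-1)}.$$
The left side of (7) is thus at most $2G\sum_j\varepsilon_j+G^2/4$. The claim follows from $\sum_j\varepsilon_j\le\sqrt{nZ_s/2}$.

Next we sum over sweeps. Before its last sweep, each pair has evidence at most $\ell'$. Its last block contributes at most $D(p)$ to $\sum_iD(\pi_i)$. With $V=\sum_s\Delta_s^2$, inequality (7) and Cauchy–Schwarz give
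$$\sum_iD(\pi_i)\le m(\ell'+D(p))+2\gamma\sqrt{2mZV}+\gamma^2V.\tag{8}$$

To bound $V$, take a pair $j$ that is present in the last sweep, and hence in all sweeps. In each sweep $g_j\ge2(x_j-\frac12)_+^2$, because $y\ge\frac12$ in (3). Therefore
$$\Delta_s^2\le2(x_j-\tfrac12)_+^2+2\varepsilon_j^2\le g_j+z_j .$$
Sum this over all sweeps but the last, and bound the last $\Delta_s^2$ by $\frac14$. This gives $V\le\ell'+Z+\frac14\le2\ell'+Z$. Substituting in (8) proves the lemma. ∎

### B.3 Proof of Theorem 5.2

By Lemmas 4.1 and B.2, Robust-Sort returns a wrong ranking with probability at most $\delta/4$. The fallback fails with probability at most $\delta/4$. So Algorithm 1 is $\delta$-correct.

Now fix an instance with $\max_u\Delta_u=\Delta$ and a best user $u^*$. By Lemmas B.1 and B.2, the following three statements hold together with probability at least $1-3\delta/4$.

1. At most $f$ calls are faulty.
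2. At all times, $\sum(z_i-\beta)\le B$, where the sum is over all blocks.
3. The same bound holds for the sum over the blocks of $u^*$.

We work on this event. Let $t$ be the number of blocks used when Robust-Sort finishes or is abandoned. Put $\tilde a_i=a_i\wedge p$, and let $\bar a$ be the average of these $t$ numbers.

**Step 1: the constraint from the items.** An unfinished run of Robust-Sort could be completed with truthful answers. So by Lemma 4.1 it has requested at most $J$ batches, containing $Q\le Nf+J$ pairs.

Since $\log N=o(\sqrt L)$, our parameters satisfy
$$\ell\to\infty,\quad k\beta\to0,\quad f\ell=(1+o(1))B,\quad\log N+k^2=o(f),\quad k+N/k\le3\sqrt N+o(N).$$
It follows that
$$J\ell\le3c_0\sqrt NB+o(NB),\qquad Q\ell\le(N+3c_0\sqrt N)B+o(NB),\qquad QD(p)=o(NB).$$

Apply Lemma B.3 to every call. Summed over calls, its quantities satisfy
$$\sum m\ell'\le Q\ell+2k\beta t,\qquad\sum\ell'\le J\ell+\beta t,\qquad\sum Z\le B+\beta t .$$
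We use Cauchy–Schwarz for the terms $\sqrt{m\ell'Z}$, and $m\le2k\le2N$ for the terms $\sqrt m\,Z$. This gives
$$W:=\sum_{i\le t}D(\pi_i)\le\big(N+O(\gamma^2\sqrt N)\big)B+o(NB+t),$$
with an absolute implied constant.

Since $\pi_i\le p$, we have $|\tilde a_i-\pi_i|\le\varepsilon_i$. Also $\sum_i\varepsilon_i^2\le(B+\beta t)/2$. By the last bound in (4) and Minkowski's inequality,
$$\Big(\sum_iD(\tilde a_i)\Big)^{1/2}\le\sqrt W+\frac\gamma2\sqrt{B+\beta t}.$$
Square this and use the convexity of $D$. With $N'=N+c\gamma^2\sqrt N$ for a suitable absolute constant $c$, we get
$$t\,D(\bar a)\le N'B+o(NB+t).\tag{9}$$

**Step 2: the constraint from the users.** For a block of $u^*$, we have $\mathrm{kl}(\tilde a_i,p)\le z_i$. By statement 3, $U_{u^*}\ge p$ at all times. Hence every user has index at least $p$ whenever it is chosen.

The sum in (2) is continuous and nondecreasing in $y$. So just before its last sweep, user $u$ satisfies $\sum\mathrm{kl}(\tilde a_i,p)\le B+\beta t_u$. That sweep adds at most $2k\,\mathrm{kl}(\frac12,p)=o(B)$. Summing over users and using convexity gives
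$$t\,\mathrm{kl}(\bar a,p)\le MB+o(MB+t).\tag{10}$$

**Step 3: combining the constraints.** Let $t_0=B\,\Phi(N',M)$, and let $a_0$ be the corresponding maximizer in (1). Then $N'B=t_0D(a_0)$ and $MB=t_0\,\mathrm{kl}(a_0,p)$.

We claim that $t\le(1+o(1))t_0$, uniformly over instances and outcomes in our event. Otherwise there is a sequence of instances and outcomes, with $\delta\to0$, along which $t_0/t\to\kappa<1$ and both $\bar a$ and $a_0$ converge in $[\frac12,p]$. Dividing (9) and (10) by $t$, we find that the limits satisfy
$$D(\bar a)\le\kappa D(a_0),\qquad\mathrm{kl}(\bar a,p)\le\kappa\,\mathrm{kl}(a_0,p).$$
The first inequality forces $\bar a\le a_0$, and the second forces $\bar a\ge a_0$. Then $D(a_0)=\mathrm{kl}(a_0,p)=0$, which is impossible because $p>\frac12$. This proves the claim.

By Lemma 5.3, $t_0=O((N+M)B)=o((N+M)L)$. So neither condition for abandoning the run is met, and Robust-Sort returns the true ranking. The number of queries is $bt\le(1+o(1))L\,\Phi(N',M)$. ∎

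### B.4 Analysis of the Gap

*Proof of Lemma 5.3.* Define
$$\rho(a)=\frac{\sqrt{D(a)}}{a-1/2},\qquad s(a)=\frac{\sqrt{\mathrm{kl}(a,p)}}{p-a}.$$
The function $\rho$ is nondecreasing, because $\operatorname{logit}$ is convex on $[\frac12,1)$ and vanishes at $\frac12$. By (4), $\sqrt8\le\rho\le\sqrt{2\gamma}$. Taylor's formula gives
$$s(a)^2=\int_0^1\frac{(1-\tau)\,d\tau}{y_\tau(1-y_\tau)},\qquad y_\tau=p-\tau(p-a).$$
So $s$ is also nondecreasing, and $\sqrt2\le s\le\sqrt{\gamma/2}$.

Let $a$ be the maximizer in (1), and put $\varphi=\sqrt{\Phi(n,m)}$. Then $\varphi\sqrt{D(a)}=\sqrt n$ and $\varphi\sqrt{\mathrm{kl}(a,p)}=\sqrt m$. Hence
$$F(n,m)-\sqrt n=\frac{\sqrt m}{s(a)}\cdot\frac{\sqrt{D(p)}-\sqrt{D(a)}}{p-a}.$$
The last fraction is at least $\rho(p)\ge\sqrt8$ by the monotonicity of $\rho$, and at most $\gamma/\sqrt2$ by (4). This proves the first assertion.

The same two identities give
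$$\varphi\Delta=\frac{\sqrt n}{\rho(a)}+\frac{\sqrt m}{s(a)}.$$
Replacing $n$ by $n'\ge n$ does not decrease $a$, so $\varphi\Delta$ grows by at most $(\sqrt{n'}-\sqrt n)/\sqrt8$. Since $F=\rho(p)\varphi\Delta$ and $\Phi$ is nondecreasing in $n$, the second assertion follows. ∎

*Proof of Theorem 5.4.* In this proof, implied constants depend only on an upper bound for $\gamma$. Write $F=F(N,M)$. By Lemma 5.3, both $F(N-1,M)$ and $F(N',M)$ equal $F+O(1)$.

In part (a) we have $F\to\infty$, so the claim follows from Theorems 5.1 and 5.2.

For part (b), take a sequence $\delta\to0$ along which
$$\frac{D(p)\,\mathcal C(N,M)}{\log(1/\delta)}\to X^2,\qquad\frac{D(p)\,\mathcal C(N,1)}{\log(1/\delta)}\to Y^2,\qquad X,Y\ge0 .$$
Both ratios are bounded, so every limit point of the normalized gap arises in this way. Theorems 5.1 and 5.2 and Lemma 5.3 give $X=F+O(1)$ and $Y=\sqrt N+O(1)$.

Since $F\pm\sqrt N\ge4\sqrt{M/\gamma}$, it follows that
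$$X\pm Y=\big(1+O(M^{-1/2})\big)\big(F\pm\sqrt N\big).$$
Multiplying the two relations gives $X^2-Y^2=(1+O(M^{-1/2}))(F^2-N)$. Dividing by $D(p)$ proves (b). ∎
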